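# Almost global synchronization of identical inhibitory neurons in the modified theta model: a sharp condition for gamma oscillation at every coupling strength

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mutual inhibition is a standard explanation of gamma oscillations, but for synapses with a finite decay time its theory is largely local. This paper determines the long-time behavior of typical solutions of the modified theta model with exponentially decaying synapses.

Suppose that all neurons receive the same suprathreshold current and a common, initially positive conductance. If the decay time satisfies the explicit inequality $1/\tau\le -c_2g_L$, then for every number $N$ of neurons and every coupling strength, almost every initial state converges exponentially to one synchronous periodic orbit. From independent uniform phases, synchronization takes time $O(\log N)$ with high probability. The inequality is sharp: if it fails and the coupling is weak, only initially synchronous solutions synchronize.

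Under the inequality, convergence also holds for the Vlasov equation, for almost every shift and rescaling of any initial distribution of membrane potentials. From these initial distributions, an approximately periodic and synchronous oscillation arises and lasts forever when the currents are heterogeneous, provided that the heterogeneity is small enough in terms of the coupling and the initial data. This is proved for the Vlasov equation and, with probability tending to one, for large dense Erdős–Rényi networks.

## 1. Introduction

Gamma oscillations in the cortex and hippocampus depend on GABAergic interneurons [2], and simulations show that a population of such cells can create the rhythm by itself [18]. The basic theoretical question is why the population finds the synchronous rhythm from a disordered state, rather than splitting into clusters or firing irregularly.

For instantaneous excitatory pulses, Mirollo and Strogatz [14] proved that almost every initial state synchronizes. There are also global results for instantaneous inhibitory pulses, under conditions on the phase response curve [1, 4]. For inhibition with a finite decay time, much is known about the local stability of locked states [17, 8, 6] and about the effect of a single common inhibitory pulse [3]. Convergence to synchrony over wide parameter ranges has been observed numerically [20]. To our knowledge, no counterpart of the Mirollo–Strogatz theorem has been available for theta neurons with such synapses at arbitrary network size and coupling strength.

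Kotani, Akao and Chiba [10] studied the emergence of the rhythm in the modified theta model (MT model) of [11]. For identical currents, they proved that the steady state of the Vlasov equation is unstable for every coupling strength $\mu>0$ if $1/\tau<-c_2g_L$. Here $\tau$ is the synaptic decay time, $g_L$ is the leak conductance, and $c_2<0$ is determined by the reversal potential. They inferred that a stable gamma oscillation exists for all $\mu>0$. The corresponding instability for current-based synapses appears in [7]. The eigenvalues at the steady state, however, do not determine where solutions go.

In this paper it is shown that the same inequality, with equality allowed, governs the global dynamics. For identical suprathreshold neurons with a common conductance, it is necessary and sufficient for almost every initial state to synchronize for all $N$ and all $\mu>0$ (Theorem 5.3). Under this inequality, the Vlasov equation synchronizes for almost every affine change of an arbitrary initial voltage distribution (Theorem 5.2). From such initial distributions, an approximate rhythm lasts for all time under sufficiently weak heterogeneity and on large dense random graphs (Theorem 6.1).

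The difficulty is that the synapse has memory, and that the many constants of motion of identical neurons allow large families of non-synchronous solutions. We use the integral of the conductance as a new time. The system then becomes competitive, and it defines a family of injective maps of the hyperbolic plane. A nonlinear version of the eigenvalue computation in [10] shows that these maps expand area exponentially. The region in which two given neurons are far apart is too small to contain the expanding images, and synchronization follows.

In Sec. 2, the model is introduced and its synchronous periodic orbit is constructed. In Sec. 3, the maps of the hyperbolic plane are defined and shown to be injective. Their expansion is proved in Sec. 4. Sec. 5 contains the theorems for identical neurons, and Sec. 6 treats heterogeneous currents and random networks. Sec. 7 discusses the results and their limits.

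## 2. The modified theta model and its synchronous state

Put $\chi(\theta)=1+\cos\theta$ and $\sigma=1/\tau$. We consider

$$
\dot\theta_j=f_{I_j}(\theta_j)+g_j(t)h(\theta_j),\qquad
f_I=-g_L\cos\theta+c_1I\chi,\qquad h=c_2\chi-b\sin\theta, \tag{2.1}
$$

where $g_L,c_1>0>c_2$ and $b\in\{0,1\}$. The case $b=1$ is the MT model, and $b=0$ is the usual theta model with current-based inhibition. The membrane potential is an increasing affine function of $y=\tan(\theta/2)$.

Phases are real numbers with initial values in $[-\pi,\pi)$, and $d$ denotes their distance on the circle. A neuron fires when it reaches $\pi+2\pi\mathbf Z$ at a positive time. Since

$$
f_I(\pi)=g_L,\qquad h(\pi)=0,
$$

these points are crossed only upward. The number of firings up to time $t$ is therefore $\mathcal N(\theta(t))$, where $\mathcal N(\theta)=\lfloor(\theta+\pi)/2\pi\rfloor$. The synaptic output of a neuron with firing times $t_n$ is

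$$
S(t)=\sum_{t_n\le t}e^{-\sigma(t-t_n)}
=\mathcal N(\theta(t))-\sigma\int_0^te^{-\sigma(t-t')}\mathcal N(\theta(t'))\,dt'. \tag{2.2}
$$

On a graph with adjacency matrix $(A_{jk})$, the conductances are

$$
g_j(t)=g_{in}e^{-\sigma t}+g_{peak}\sum_{k=1}^NA_{jk}S_k(t),\qquad g_{in}>0. \tag{2.3}
$$

Until Sec. 6, all currents equal $\eta$ and the conductance is common to all neurons, as in the homogenized equation of [10]. Write $f=f_\eta$ and label each neuron by its initial phase $x$. For a probability measure $\nu$ on $[-\pi,\pi)$, the system is

$$
\begin{cases}
\dot\theta_x=v(t,\theta_x),\qquad v=f+g(t)h,\qquad \theta_x(0)=x,\\[1mm]
g(t)=g_{in}e^{-\sigma t}+\mu\displaystyle\int S_x(t)\,d\nu(x).
\end{cases} \tag{2.4}
$$

The trajectory $\theta_x$ is defined for every $x$, including points outside the support of $\nu$. If $\nu$ is the empirical measure of $N$ phases, (2.4) is the network (2.1), (2.3) with all $A_{jk}=1$ and $\mu=g_{peak}N$. If $\nu$ has a density, (2.4) is the Vlasov equation of [10] for the delta distribution of currents, written along its characteristics.

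We use the following conditions.

**(A1)** $\eta>g_L/(2c_1)$. Equivalently, $f>0$ everywhere.

**(A2)** $b/\tau\le-c_2g_L$.

We always assume (A1) and $\mu>0$. Condition (A2) is automatic for $b=0$. For $b=1$ and the physiological values in [10], it reads $1/5\le 23/70$ and is satisfied.

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on the parameters of the model, including $\mu$ and $g_{in}$. They do not depend on $N$ or $\nu$.

**Lemma 2.1.**

(i) A neuron with current $I$ and nonnegative conductance has interspike intervals at least $\pi/\sqrt{g_L(g_L+2c_1|I|)}$. Hence $S\le C_0(1+|I-\eta|^{1/2})$ for a constant $C_0$.

(ii) There are constants $g_\pm>0$ such that every solution of (2.4) satisfies $g_-\le g(t)\le g_+$ for $t\ge0$.

We write $T_{min}$ for the bound in (i) with $I=\eta$.

**Proof.** (i) Between two firings the neuron crosses $[0,\pi]$ modulo $2\pi$, where $h\le0$. This takes time at least $\int_0^\pi(g_L+c_1|I|\chi)^{-1}d\theta$, which is the stated number. Summing a geometric series bounds $S$.

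(ii) The upper bound follows from (i). Put $\varepsilon_0=\min f/(2\max|h|)$ and $T_1=4\pi/\min f$, and let $t\ge T_1$. If $g\le\varepsilon_0$ on $[t-T_1,t]$, every neuron fires in this interval, so $g(t)\ge\mu e^{-\sigma T_1}$. Otherwise $g(t)\ge\varepsilon_0e^{-\sigma T_1}$, because $e^{\sigma t}g$ is nondecreasing. For $t\le T_1$ we have $g(t)\ge g_{in}e^{-\sigma T_1}$. ∎

Let $\vartheta$ be a neuron with current $\eta$ and bounded conductance. Its velocity is bounded, and is at least $g_L/2$ near $\pi$. In each unit time interval, it therefore spends time at most $Cr$ within distance $r$ of $\pi+2\pi\mathbf Z$. Consequently, for every continuous function $\theta$,

$$
\int_t^{t+1}|\mathcal N(\theta)-\mathcal N(\vartheta)|\,dt'\le C\sup_{[t,t+1]}|\theta-\vartheta|. \tag{2.5}
$$

For a prescribed conductance $g$, denote the trajectories and outputs by $\theta^g_x$ and $S^g_x$. Put

$$
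K_\nu g=g_{in}e^{-\sigma t}+\mu\int S_x^g\,d\nu(x).
$$

**Lemma 2.2.** System (2.4) has a unique solution $g=K_\nu g$. Suppose that $\nu_l\to\nu$ weakly on $[-\pi,\pi)$, that the functions $g_l\ge0$ are uniformly bounded, and that $g_l-K_{\nu_l}g_l\to0$ in $L^1(0,\bar t)$. Then $g_l\to g$ in $L^1(0,\bar t)$, and $\theta_x^{g_l}(t)\to\theta^g_x(t)$ uniformly in $x$ and $t\le\bar t$.

**Proof.** Let $0\le g,\tilde g\le R$. Constants in this proof may depend on $R$ and $\bar t$. For $0\le\lambda\le1$, let $t_n(\lambda)$ be the $n$-th firing time of the neuron $x$ under the conductance $(1-\lambda)g+\lambda\tilde g$, extended by zero after $\bar t$. By transversality at $\pi$, the function $t_n$ is locally Lipschitz.

When $t_n\le t\le\bar t$, the variational equation and the bound $|h(\theta(t'))|\le C(t_n-t')$ give

$$
|\partial_\lambda t_n|\le C\int_0^{t_n}|h(\theta(t'))|\,|g-\tilde g|\,dt'
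\le C\int_0^t(t-t')|g-\tilde g|\,dt'.
$$

Moving a firing time from $t_n$ to $\tilde t_n$ changes its pulse by at most $2|\min(t_n,t)-\min(\tilde t_n,t)|$ in $L^1(0,t)$. The number of pulses is bounded by Lemma 2.1. Hence

$$
\|K_\nu g-K_\nu\tilde g\|_{L^1(0,t)}\le C\int_0^t\|g-\tilde g\|_{L^1(0,t')}\,dt'. \tag{2.6}
$$

An iterate of $K_\nu$ is thus a contraction on $\{0\le g\le g_{in}+\mu C_0\}\subset L^1(0,\bar t)$. This gives existence and uniqueness.

For the solution $g$, the map $x\mapsto S_x^g\in L^1(0,\bar t)$ is Lipschitz by (2.2) and (2.5). Hence $K_{\nu_l}g\to K_\nu g$. The remaining claims follow from (2.6) and Gronwall's inequality. ∎

For functions of $\theta$, put $[\xi_1,\xi_2]=\xi_1\partial_\theta\xi_2-\xi_2\partial_\theta\xi_1$. Along a trajectory of $v$, with $E(t)=\exp\int_0^t\partial_\theta v\,dt'$, we have

$$
\frac d{dt}\frac{\xi(t,\theta(t))}{E(t)}=\frac{\partial_t\xi+[v,\xi]}{E(t)}. \tag{2.7}
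$$

Define

$$
L(t,\theta)=v(t,\theta)+\frac{b\sigma}{g_L}g(t)\chi(\theta),\qquad
\beta(g)=b^2g-c_2g_L-b\sigma .
$$

Note that $L(t,\pi)=g_L$. Under (A2), the function $\beta$ is nondecreasing and positive on $(0,\infty)$.

**Lemma 2.3.** Let $g>0$ be any $C^1$ function of time, and put $\rho=\sigma+\dot g/g$. Then

$$
\partial_tL+[v,L]=\rho\,(L-f)+\frac{\sigma}{g_L}\,g\beta(g)\,\chi . \tag{2.8}
$$

**Proof.** Since $L-f=g(h+b\sigma\chi/g_L)$, we have $\partial_tL=(\dot g/g)(L-f)$. Direct differentiation gives $[f,\chi]=-g_L\sin\theta$ and $[h,\chi]=b\chi$. Using $-b\sin\theta=h-c_2\chi$, we obtain

$$
[v,L]=\sigma g(h-c_2\chi)+\frac{b^2\sigma g^2}{g_L}\chi
=\sigma(L-f)+\frac\sigma{g_L}g\beta(g)\chi .
$$

Adding the two identities proves the lemma. ∎

We now construct the synchronous state. For $a>0$, let $\theta(t;a)$ start from $-\pi$ under the conductance $ae^{-\sigma t}$. By (A1), it reaches $\pi$ at a finite time $T(a)\ge T_{min}$, which is smooth in $a$. Put $\Lambda(a)=E(T(a))$. If all neurons fire together and the conductance just afterwards is $a$, then its value just after the next firing is

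$$
F(a)=ae^{-\sigma T(a)}+\mu .
$$

**Proposition 2.4.** We have

$$
\sigma aT'(a)=1-\Lambda(a),\qquad F'(a)=e^{-\sigma T(a)}\Lambda(a),\qquad
\frac1{\Lambda(a)}-1=\frac{\sigma}{g_L^2}\int_0^{T(a)}\frac{g\beta(g)\chi}{E}\,dt. \tag{2.9}
$$

Under (A2), $0<\Lambda(a)<1$ for every $a>0$, and $F$ is a contraction with a unique fixed point $a_*$.

**Proof.** By (2.7), $(d/dt)(v/E)=-\sigma gh/E$. Since $v=g_L$ at both ends of the trajectory,

$$
a\,\partial_a\theta(T;a)=\Lambda\int_0^T\frac{gh}{E}\,dt=-\frac{g_L}{\sigma}(1-\Lambda).
$$

Together with $g_LT'+\partial_a\theta=0$, this proves the first two formulas. The third follows by integrating (2.7) with $\xi=L$, because here $\rho=0$. Under (A2) its right-hand side is positive, so $0<F'<e^{-\sigma T_{min}}$. Finally, $F$ maps $(0,\infty)$ into $[\mu,\infty)$. ∎

Under (A2) there is thus exactly one synchronous periodic orbit $\Gamma=(\theta_*,g_*)$. Its period is $T_*=T(a_*)$, and we normalize it to fire at time $0$. Following [10], we call it the gamma oscillation, although its frequency of course depends on the parameters.

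We say that a solution of (2.4) *converges to $\Gamma$ at rate $\gamma>0$* if there is $t_\infty\in\mathbf R$ such that

$$
\int d\big(\theta_x(t),\theta_*(t-t_\infty)\big)\,d\nu(x)
+\int_t^{t+1}|g(t')-g_*(t'-t_\infty)|\,dt'=O(e^{-\gamma t}). \tag{2.10}
$$

The conductances are compared in $L^1$ because $g_*$ has jumps.

## 3. Watanabe–Strogatz reduction

The vector field $v$ belongs to $\mathfrak g=\operatorname{span}\{1,\cos\theta,\sin\theta\}\cong\mathfrak{sl}_2(\mathbf R)$, and in the variable $y$ it defines a Riccati equation. Its flow therefore lies in the group $\mathcal G$ of lifts to the $\theta$-line of orientation-preserving real Möbius maps of $y$. This is the reduction of Watanabe and Strogatz [19] in the form of [13]. See [12, 15] for theta neurons, and [5] for its interpretation in hyperbolic geometry.

The group $\mathcal G$ acts by isometries on the hyperbolic upper half plane $\mathbf H$, whose area element is denoted by $dA$. The stabilizer of $i$ consists of the rotations $\theta\mapsto\theta+\text{const}$. Put $\Pi(\Phi)=\Phi^{-1}(i)$. Then

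$$
\Pi(\Phi)=\Pi(\tilde\Phi)\iff\tilde\Phi-\Phi\ \text{ is a constant function on }\mathbf R. \tag{3.1}
$$

For $\zeta\in\mathbf H$, let $M_\zeta\in\mathcal G$ be the lift fixing $\pm\pi$ of

$$
y\longmapsto\frac{y-\operatorname{Re}\zeta}{\operatorname{Im}\zeta}.
$$

These maps are exactly the increasing affine changes of the membrane potential, and $\Pi(M_\zeta)=\zeta$.

Fix $\nu$. For each $\zeta$, solve (2.4) with the initial distribution $(M_\zeta)_*\nu$, and let $\Phi^\zeta_t(x)$ be the phase of the neuron starting at $M_\zeta(x)$. Then $\Phi_t^\zeta\in\mathcal G$ and $\Phi_0^\zeta=M_\zeta$. Define the mean number of firings and the new time by

$$
\overline{\mathcal N}(\Phi)=\int\mathcal N(\Phi(x))\,d\nu(x),\qquad s=\int_0^tg\,dt'.
$$

Lemma 2.1 gives $g_-t\le s\le g_+t$. Integrating the synaptic equation gives $g=g_{in}+\mu\overline{\mathcal N}(\Phi)-\sigma s$. Hence

$$
\partial_s\Phi=\frac{f\circ\Phi}{g_{in}+\mu\overline{\mathcal N}(\Phi)-\sigma s}+h\circ\Phi. \tag{3.2}
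$$

This equation is the same for every $\zeta$. In it, advancing some neurons can only slow down the others, even though $h$ may change sign. It is thus a competitive system, and Lemma 3.1 below uses the backward comparison principle for such systems [9].

Until Proposition 4.4, we assume that $\nu$ has a smooth density $\nu(x)$ with compact support in $(-\pi,\pi)$. After extending this density periodically, we have

$$
\overline{\mathcal N}(\Phi)=\int_{\Phi^{-1}(\pi)}^{\pi}\nu(x)\,dx. \tag{3.3}
$$

Thus (3.2) is a smooth ordinary differential equation on $\mathcal G$ wherever its denominator is positive. Let $\Psi_s(\zeta)$ be the value of $\Pi(\Phi^\zeta)$ at the new time $s$. This defines smooth maps $\Psi_s:\mathbf H\to\mathbf H$ for all $s\ge0$.

**Lemma 3.1.** Each $\Psi_s$ is injective.

**Proof.** Suppose $\Psi_s(\zeta)=\Psi_s(\tilde\zeta)$, and let $\Phi,\tilde\Phi$ be the corresponding solutions of (3.2). The difference $D=\tilde\Phi-\Phi$ is periodic in $x$. By (3.1), it is constant at time $s$. If this constant is zero, backward uniqueness gives $\zeta=\tilde\zeta$.

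Otherwise we may assume that it is positive. Since $D(0,\pi)=0$, there is a last time $s_1\in[0,s)$ at which $\min_xD=0$. Choose $x_1$ with $D(s_1,x_1)=0$. On $[s_1,s]$ we have $\tilde\Phi\ge\Phi$, and hence $\overline{\mathcal N}(\tilde\Phi)\ge\overline{\mathcal N}(\Phi)$. Since $f>0$, Eq. (3.2) yields $\partial_sD\le CD$ on this interval. Therefore $D(s,x_1)\le0$, a contradiction. ∎

## 4. Stability analysis 1 (expansion of area)

In this section we assume (A2). Fix $\zeta$ and linearize (3.2) along its solution. Variations are taken at fixed $s$, but we parametrize them by the original time $t$ of this solution.

Write a variation as $\delta\Phi=\xi\circ\Phi$ with $\xi\in\mathfrak g$, and put $\ell(\xi)=\xi(\pi)/g_L$. Note that $\ell(f)=\ell(L)=1$. Let $P\ge0$ be the density of $\Phi_*\nu$ at $\pi$. By (3.3), $\delta\overline{\mathcal N}=P\xi(\pi)$. In particular,

$$
\rho=\sigma+\dot g/g=\mu g_LP/g\ge0,\qquad \delta g/g=\rho\,\ell(\xi).
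$$

The linearized equation is therefore

$$
\partial_t\xi=-B(t)\xi,\qquad B(t)\xi=[v,\xi]+\rho\,\ell(\xi)f. \tag{4.1}
$$

Let $X(t)$ be its fundamental matrix, with $X(0)=\mathrm{id}$. The map $[v,\cdot\,]$ is traceless on $\mathfrak g$, so $\operatorname{tr}B=\rho$ and

$$
\det X(t)=e^{-\sigma t}g_{in}/g(t). \tag{4.2}
$$

Define a linear functional on $\mathfrak g$ by

$$
\omega_t=\det X(t)\cdot\ell\circ X(t)^{-1}.
$$

It satisfies $\dot\omega=\omega\circ B-\rho\omega$.

**Lemma 4.1.** The Jacobian of $\Psi_s$ at $\zeta$, with respect to hyperbolic area, equals $g_L\omega_t(1)$.

**Proof.** We have $\Pi(\exp(\varepsilon\xi)\Phi)=\Phi^{-1}(\exp(-\varepsilon\xi)i)$, and $\Phi^{-1}$ preserves area. Hence $\Pi^*dA$, evaluated on $\xi_1\circ\Phi$ and $\xi_2\circ\Phi$, does not depend on $\Phi$. It is an alternating form on $\mathfrak g$ whose kernel is spanned by the constant function $1$. It can thus be written as $\operatorname{vol}(1,\xi_1,\xi_2)$ for a volume form on $\mathfrak g$.

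Since $M_\zeta(\pi)=\pi$, the tangent plane of the initial surface $\{M_\zeta\}$ is $\ker\ell$. Choose a basis $\xi_1,\xi_2$ of this plane with $\operatorname{vol}(\cdot,\xi_1,\xi_2)=\ell$. The Jacobian is

$$
\frac{\operatorname{vol}(1,X\xi_1,X\xi_2)}{\operatorname{vol}(1,\xi_1,\xi_2)}
=\frac{\det X\cdot\ell(X^{-1}1)}{\ell(1)}=g_L\omega_t(1).\qquad∎
$$

**Lemma 4.2.** If $\xi\in\mathfrak g$ is nonnegative on the circle, then $\omega_t(\xi)\ge0$. Moreover,

$$
\int_t^{t+1}\omega_{t'}(\chi)\,dt'\ge c\,\omega_t(1). \tag{4.3}
$$

**Proof.** For $t\le t'$, put $\varphi=\Phi_{t'}\Phi_t^{-1}$ and $U_{t,t'}\xi=(\xi\circ\varphi)/\partial_\theta\varphi$. This operator maps $\mathfrak g$ to itself and preserves nonnegativity. By (2.7), solutions of (4.1) satisfy

$$
\xi(t)=U_{t,t'}\xi(t')+\int_t^{t'}\rho(t'')\,\ell(\xi(t''))\,U_{t,t''}f\,dt''.
$$

Suppose $\xi(t')\ge0$. Since $\rho\ge0$ and $f>0$, all terms of the Neumann series of this Volterra equation are nonnegative. Hence

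$$
X(t)X(t')^{-1}\xi\ \ge\ U_{t,t'}\xi\ \ge\ 0\qquad\text{whenever }\xi\ge0.
$$

Taking $t=0$ proves the first assertion. For $t\le t'\le t+1$, Eq. (4.2) and Lemma 2.1 now give

$$
\omega_{t'}(\chi)=\frac{\det X(t')}{\det X(t)}\,\omega_t\big(X(t)X(t')^{-1}\chi\big)\ge c\,\omega_t(U_{t,t'}\chi).
$$

On this time interval $\partial_\theta\varphi\le C$. Also, every trajectory spends at least half of the interval outside a fixed small neighborhood of $\pi$, the only zero of $\chi$. Thus $\int_t^{t+1}U_{t,t'}\chi\,dt'\ge c$ at every point of the circle. Applying the positive functional $\omega_t$ gives (4.3). ∎

**Proposition 4.3.** There are $c,\kappa>0$, independent of $\nu$ and $\zeta$, such that the hyperbolic Jacobian of $\Psi_s$ is at least $ce^{\kappa s}$.

**Proof.** Put $J(t)=\omega_t(L(t,\cdot))$, so that $J(0)=1$. By (4.1) and $\ell(L)=1$,

$$
\dot J=\omega_t\big(\partial_tL+[v,L]+\rho f-\rho L\big).
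$$

By Lemma 2.3, all terms containing the firing rate cancel, and we obtain

$$
\dot J=\frac\sigma{g_L}\,g\beta(g)\,\omega_t(\chi). \tag{4.4}
$$

We have $g\beta(g)\ge g_-\beta(g_-)>0$, so $J$ is nondecreasing. Since $L\le C$, positivity of $\omega_t$ gives $J(t)\le C\omega_t(1)$. Then (4.3) yields

$$
J(t+1)-J(t)\ge c\,\omega_t(1)\ge c'J(t).
$$

Hence $J$ grows exponentially in $t$, and so does $\omega_t(1)\ge J(t)/C$. The claim follows from Lemma 4.1 and $t\ge s/g_+$. ∎

**Remark.** In the proof of Proposition 4.1 of [10], the characteristic polynomial of the steady state is evaluated at $-1/\tau$. Its value is $\sigma g_0\beta(g_0)$, where $g_0$ is the steady conductance. Identity (4.4) shows that the same quantity controls the expansion along every solution.

**Proposition 4.4.** There is $\gamma_0>0$ with the following property. For every compact set $K\subset\mathbf H$ there is $C_K$ such that

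$$
\int_K\ \sup_{t\ge0}\,e^{\gamma_0t}\,d\big(\Phi_t^\zeta(x),\Phi_t^\zeta(x')\big)\,dA(\zeta)\le C_K \tag{4.5}
$$

for all $x,x'\in[-\pi,\pi)$ and all probability measures $\nu$, smooth or not.

**Proof.** First let $\nu$ be smooth as above, and let $x\ne x'$. Take Fermi coordinates $(u,r)$ along the geodesic with endpoints $\tan(x/2)$ and $\tan(x'/2)$, where $r$ is the signed distance to the geodesic. The metric is $dr^2+\cosh^2r\,du^2$, and $dA=\cosh r\,du\,dr$. The formula for the angle of parallelism gives

$$
\Big|\sin\frac{\Phi(x)-\Phi(x')}2\Big|=\frac1{\cosh r(\Pi(\Phi))}.
$$

Thus $d(\Phi(x),\Phi(x'))\le\pi/\cosh r(\Pi(\Phi))$. Both coordinates are $1$-Lipschitz, so the integral of $1/\cosh r$ over any hyperbolic ball of radius $R$ is at most $4R^2$.

The vector field $v/g$ in (3.2) is bounded in $\mathfrak g$. Hence $\Pi(\Phi)$ moves with bounded hyperbolic speed, and $\Psi_s(K)$ lies in a ball of radius $C_K(1+s)$. Let $d_s(\zeta)$ be the distance between the two neurons at the new time $s$. By Lemma 3.1 and Proposition 4.3, a change of variables gives

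$$
\int_Kd_s\,dA\le Ce^{-\kappa s}\int_{\Psi_s(K)}\frac{dA}{\cosh r}\le C_K(1+s)^2e^{-\kappa s}.
$$

Multiply by $e^{\kappa s/2}$ and sum over integers $s\ge0$. Gronwall's inequality gives $d_{s'}\le Cd_s$ for $s\le s'\le s+1$. Since $s\ge g_-t$, we obtain (4.5) with $\gamma_0=\kappa g_-/2$.

A general $\nu$ is a weak limit of smooth measures of the above kind. By Lemma 2.2, the corresponding phases converge for every $\zeta$, $x$ and $t$. The constants are uniform, so Fatou's lemma proves (4.5). ∎

## 5. Stability analysis 2 (delta distribution)

We first show that exponential synchronization forces convergence to $\Gamma$. For a solution of (2.4), put

$$
Z(x)=\sup_{t\ge0}e^{\gamma_0t}d\big(\theta_x(t),\theta_{-\pi}(t)\big).
$$

By decreasing $\gamma_0$, we may assume $\gamma_0<\sigma$.

**Lemma 5.1.** Assume (A2). There is $\gamma\in(0,\gamma_0]$, independent of $\nu$, such that every solution with $\int Z\,d\nu<\infty$ converges to $\Gamma$ at rate $\gamma$.

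**Proof.** Implied constants in this proof may depend on the solution. Put $\vartheta=\theta_{-\pi}$, so that $0\le\theta_x-\vartheta<2\pi$. Once $Z(x)e^{-\gamma_0t}<\pi$, the multiple of $2\pi$ nearest to this difference no longer changes. Thus there is $k(x)\in\{0,1\}$ such that

$$
|\theta_x(t)-\vartheta(t)-2\pi k(x)|\le2Z(x)e^{-\gamma_0t}\qquad(t\ge0).
$$

Put $\hat g=g_{in}e^{-\sigma t}+\mu S_{-\pi}$. Adding a constant $k$ to $\mathcal N$ changes the right-hand side of (2.2) only by $ke^{-\sigma t}$. Hence (2.2) and (2.5) give

$$
\int_t^{t+1}|g-\hat g|\,dt'=O(e^{-\gamma_0t}). \tag{5.1}
$$

Since $g\ge g_-$, the function $\hat g$ cannot tend to zero. So $\vartheta$ fires infinitely often, at times $t_n\ge nT_{min}$.

Put $a_n=\hat g(t_n)$. These numbers lie in a compact subset of $[\mu,\infty)$, and $\hat g=a_ne^{-\sigma(t-t_n)}$ on $[t_n,t_{n+1})$. By (5.1) and Gronwall's inequality,

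$$
\vartheta(t)=2\pi n+\theta(t-t_n;a_n)+O(e^{-\gamma_0t_n}) \tag{5.2}
$$

for $t_n\le t\le\min(t_{n+1},t_n+T(a_n)+1)$. Transversality at $\pi$ then gives, for large $n$,

$$
t_{n+1}-t_n=T(a_n)+O(e^{-\gamma_0t_n}),\qquad a_{n+1}=F(a_n)+O(e^{-\gamma_0t_n}). \tag{5.3}
$$

By Proposition 2.4, $a_n\to a_*$ and $t_n-nT_*\to t_\infty$ for some $t_\infty$. Both convergences are exponential, at a rate determined by $\gamma_0$ and $T_{min}$. Now (5.1), (5.2) and the integrability of $Z$ give (2.10). ∎

**Theorem 5.2.** Assume (A1) and (A2), and let $\mu,g_{in}>0$. Let $\nu$ be any probability measure on $[-\pi,\pi)$. For Lebesgue almost every $\zeta\in\mathbf H$, the solution of (2.4) with the initial distribution $(M_\zeta)_*\nu$ converges to $\Gamma$ at a rate $\gamma>0$ independent of $\nu$ and $\zeta$.

For example, Gaussian initial potentials lead to the gamma oscillation for almost every mean and variance. Exceptional values cannot be excluded in general, because the steady state is a solution.

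**Proof.** Take $x'=-\pi$ in (4.5), recall that $M_\zeta$ fixes $-\pi$, and integrate over $x$ with respect to $\nu$. By Tonelli's theorem, the hypothesis of Lemma 5.1 holds for almost every $\zeta\in K$. It remains to exhaust $\mathbf H$ by compact sets. ∎

**Theorem 5.3.** Assume (A1), and consider (2.4) for $N\ge2$ neurons with $g_{in}>0$.

(i) Suppose that (A2) holds, and let $\mu>0$. For Lebesgue almost every $(\theta_1(0),\dots,\theta_N(0))$, the solution converges to $\Gamma$ at a rate $\gamma>0$ independent of $N$. If the initial phases are independent and uniform, then for all $\varepsilon,\bar t>0$,

$$
\mathbf P\Big(\sup_{t\ge\bar t}\ \max_{j,k}d(\theta_j(t),\theta_k(t))>\varepsilon\Big)\le\frac{CN^3}{\varepsilon}e^{-\gamma\bar t}. \tag{5.4}
$$

(ii) Suppose that (A2) fails, and let

$$
0<\mu<(\sigma+c_2g_L)(1-e^{-\sigma T_{min}}).
$$

Then $\max_{j,k}d(\theta_j(t),\theta_k(t))\to0$ only if all initial phases are equal.

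Thus (A2) is necessary and sufficient for almost global synchronization at every coupling strength. When it holds, no clustered, quasiperiodic or chaotic non-synchronous state attracts a set of positive measure. By (5.4), the synchronization time is $O(\log N)$ with probability tending to one.

**Proof.** (i) For independent uniform phases, the coordinates of $\mathbf y=(\tan(\theta_j(0)/2))_j$ are independent standard Cauchy variables. Let $Z_j(\mathbf y)$ be the value of $Z$ at the $j$-th neuron of the corresponding solution. Apply (4.5) to the empirical measure, with $K=\{|\zeta-i|\le1/2\}$. For every $\mathbf y$, we obtain

$$
\int_KZ_j(M_\zeta\mathbf y)\,dA(\zeta)\le C,
$$

where $M_\zeta$ acts on each coordinate.

For $\zeta\in K$, the density of $M_\zeta y_j$ is at least $e^{-C|\zeta-i|}$ times the standard Cauchy density. Therefore

$$
\mathbf EZ_j(\mathbf y)\le C\,\mathbf EZ_j(M_\zeta\mathbf y)\qquad\text{if }|\zeta-i|\le1/(2N).
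$$

Averaging over this disc, whose area is at least $cN^{-2}$, gives $\mathbf EZ_j\le CN^2$. Hence $\mathbf E\max_jZ_j\le CN^3$. Markov's inequality gives (5.4), and Lemma 5.1 gives almost sure convergence to $\Gamma$.

(ii) Here $b=1$ and $\beta(g)=g-g_c$, where $g_c=\sigma+c_2g_L>0$. Suppose that the neurons synchronize. Repeat the derivation of (5.1)–(5.3) with $\vartheta=\theta_1$ and with errors $o(1)$. This derivation does not use (A2). By Lemma 2.1,

$$
a_n\ge\mu,\qquad \limsup a_n\le\frac{\mu}{1-e^{-\sigma T_{min}}}<g_c .
$$

The last formula in (2.9) shows that $\Lambda>1$ on $(0,g_c)$. Hence $\liminf\Lambda(a_n)>1$.

Suppose $\theta_j(0)\ne\theta_1(0)$. For a suitable integer $k$, the difference $D=\theta_j-\theta_1-2\pi k$ tends to zero and never vanishes. On the other hand,

$$
\frac{D(t_{n+1})}{D(t_n)}=\exp\int_{t_n}^{t_{n+1}}\big(\partial_\theta v(t,\theta_1)+O(|D|)\big)\,dt=\Lambda(a_n)+o(1).
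$$

This contradicts $D\to0$. ∎

## 6. General distribution and random network

Now let the currents have a probability distribution $G$. No symmetry, unimodality or smoothness is required. The Vlasov equation is (2.4) with the labels $(x,I)$, the vector fields $f_I+gh$, and $\nu\otimes G$ in place of $\nu$.

For $0<\varepsilon<T_*/3$, we say that a population *oscillates with accuracy $\varepsilon$* if there are an infinite sequence $t_1<t_2<\cdots$ and a fixed set of neurons, of proportion at least $1-\varepsilon$, such that:

- $|t_{n+1}-t_n-T_*|\le\varepsilon$ for every $n$;
- from time $t_1-\varepsilon$ on, each neuron of the set fires exactly once in every interval $[t_n-\varepsilon,t_n+\varepsilon]$, and at no other time.

**Theorem 6.1.** Assume (A1) and (A2), and fix $\mu,g_{in}>0$ and $p\in(0,1]$. Let $\nu$ be an initial distribution for which (2.4) converges to $\Gamma$, as provided by Theorem 5.2. For every $\varepsilon\in(0,T_*/3)$ there is $\delta>0$, depending on these data, such that the following hold whenever

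$$
\int|I-\eta|^{1/2}\,dG(I)<\delta .
$$

(i) Every solution of the Vlasov equation with the initial distribution $\nu\otimes G$ oscillates with accuracy $\varepsilon$.

(ii) Consider (2.1), (2.3) on a directed or undirected Erdős–Rényi graph with connection probability $p$ and $g_{peak}=\mu/(pN)$. Let the pairs $(\theta_j(0),I_j)$ be independent with law $\nu\otimes G$. Then the probability that the network oscillates with accuracy $\varepsilon$ tends to one as $N\to\infty$.

The hypothesis covers every $G$ with mean $\eta$ and sufficiently small variance, and also sufficiently narrow Lorentzian distributions centered at $\eta$. Part (ii) concerns the actual random graph, without homogenization, on the infinite time interval.

**Proof.** Constants in this proof may also depend on $p$. We treat both cases as a probability space $(Y,m)$ of neurons with

$$
g_j=g_{in}e^{-\sigma t}+\mu\int W(j,k)S_k\,dm(k).
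$$

In (i), we take $W=1$ and replace $p$ by $1$. In (ii), $m$ is uniform and $W(j,k)=A_{jk}/p$. Call the population *$\delta$-regular* if:

(a) the distribution of the initial phases $x_j$ is within $\delta$ of $\nu$, in a fixed metric for weak convergence;

(b) $\int|I_k-\eta|^{1/2}dm(k)\le2\delta$;

(c) the numbers $\int W(j,k)\,dm(k)$ and $\int W(j,k)W(j',k)\,dm(k)$ are within $\delta$ of $1$ for all $j\ne j'$;

(d) the operator with kernel $W-1$ has norm at most $\delta$ on $L^2(m)$.

These conditions hold in case (i). In case (ii), they hold with probability tending to one. Indeed, (a) and (b) follow from the law of large numbers, and (c) follows from Hoeffding's inequality and a union bound, for every fixed $\delta$. The kernel of $(W-1)(W-1)^*$ is then uniformly $o(1)$ off the diagonal and bounded on it, so the Schur test gives (d). It therefore suffices to treat $\delta$-regular populations with small $\delta$.

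*Step 1: approach to $\Gamma$.* Let $\varepsilon_1>0$. We claim that there are $t_0$ and $\delta\le\varepsilon_1$ such that every $\delta$-regular population contains a set $Y_0$, with $m(Y_0)\ge1-\varepsilon_1$, on which

$$
|I_j-\eta|\le\varepsilon_1,\qquad d\big(\theta_j(t_0),\theta_*(T_*/2)\big)\le\varepsilon_1,\qquad|g_j(t_0)-g_*(T_*/2)|\le\varepsilon_1. \tag{6.1}
$$

Consider any sequence of $\delta$-regular populations with $\delta\to0$, on a fixed bounded time interval. Put $\bar g=g_{in}e^{-\sigma t}+\mu\int S_k\,dm$. By Lemma 2.1 and (b), $S_k(t)$ is the sum of a function of $k$ bounded by $C_0$ and a function whose $L^1(m)$ norm is at most $2C_0\delta$. Thus $\bar g$ and all $g_j$ are uniformly bounded. Using (d) for the first summand and $W\le1/p$ for the second, we get

$$
\int|g_j(t)-\bar g(t)|\,dm(j)\le C\delta .
$$

Also $I_j\to\eta$ in measure. Gronwall's inequality shows that $\sup_t|\theta_j-\theta^{\bar g}_{x_j}|\to0$ in measure. By (2.2) and (2.5), the same holds for $\|S_j-S^{\bar g}_{x_j}\|_{L^1(dt)}$. The above decomposition of $S_j$ upgrades this to convergence in $L^1(m)$.

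Lemma 2.2 now shows that $\bar g$ converges in $L^1(dt)$ to the solution $g$ of (2.4). Consequently,

$$
\|g_j-g\|_{L^1(dt)}+\sup_t|\theta_j-\theta^g_{x_j}|\longrightarrow0\quad\text{in measure.} \tag{6.2}
$$

Choose $t_0=t_\infty+(n+\frac12)T_*$ with $n$ large, and use (6.2) on $[0,t_0+1]$. By (2.10), the relatively open set

$$
\{x: d(\theta^g_x(t_0),\theta_*(T_*/2))<\varepsilon_1/2\}
$$

has $\nu$-measure greater than $1-\varepsilon_1/2$. Together with (a) and (6.2), this gives the condition on the phases.

For the conductances, note that $e^{\sigma(t-t_0)}g_j(t)$ is nondecreasing, while $e^{\sigma(t-t_0)}g_*(t-t_\infty)$ is constant for $|t-t_0|<T_*/2$. Their closeness in $L^1$ on both sides of $t_0$ therefore implies closeness at $t_0$. This proves the claim.

*Step 2: removal of the other neurons.* For $j\in Y_0$, let $m_j$ be the restriction of $W(j,\cdot)\,m$ to $Y_0$, normalized to be a probability measure. The normalizing factor is $1+O(\varepsilon_1)$. We have $\min(W(j,k),W(j',k))=pW(j,k)W(j',k)$. Hence, by (c), any two of the measures $m_j$ have a common part of mass at least $p/2$ when $\varepsilon_1$ is small.

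For $t\ge t_0$, put

$$
\hat g_j(t)=g_*(T_*/2)e^{-\sigma(t-t_0)}+\mu\int S_k^0(t)\,dm_j(k),
$$

where $S^0_k$ includes only the firings after $t_0$. By Lemma 2.1, the neurons outside $Y_0$ contribute at most $\mu C_0(\varepsilon_1+2\delta)/p$ to $g_j$, however they behave. Thus $|g_j-\hat g_j|\le C\varepsilon_1$, and

$$
\dot\theta_j=f(\theta_j)+\hat g_jh(\theta_j)+O(\varepsilon_1) \tag{6.3}
$$

uniformly for $j\in Y_0$ and all $t\ge t_0$.

*Step 3: one cycle.* Let $t_j^n$ be the $n$-th firing time after $t_0$ of the neuron $j\in Y_0$. Define $u_j^n$ by

$$
u_j^0=t_0-T_*/2,\qquad a_*e^{\sigma u_j^{n+1}}=a_*e^{\sigma u_j^n}+\mu\int e^{\sigma t_k^{n+1}}dm_j(k). \tag{6.4}
$$

Whenever every neuron in $Y_0$ has fired exactly $n$ times since $t_0$, we have $\hat g_j=a_*e^{-\sigma(t-u_j^n)}$.

Let $\Delta_n$ be the diameter of the set $\{t_j^n,u_j^n:j\in Y_0\}$. Put $w=\Delta_n+\sqrt{\varepsilon_1}$, $\Lambda_*=\Lambda(a_*)$ and $q=e^{-\sigma T_*}$. We claim that, if $w$ is small, every neuron in $Y_0$ fires again and

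$$
\begin{aligned}
t_j^{n+1}&=T_*+\Lambda_*t_j^n+(1-\Lambda_*)u_j^n+O(w^2),\\
u_j^{n+1}&=q\,(u_j^n+T_*)+(1-q)\int t_k^{n+1}dm_j(k)+O(w^2).
\end{aligned} \tag{6.5}
$$

Shift $\theta_j$ by a multiple of $2\pi$ so that $\theta_j(t_j^n)=-\pi$. Compare it with the trajectory $\vartheta_j$ that starts from the same point at the same time, with current $\eta$ and conductance $a_*e^{-\sigma(t-u_j^n)}$. By (2.9), $\vartheta_j$ reaches $\pi$ at

$$
\hat t_j=t_j^n+T\big(a_*e^{\sigma(u_j^n-t_j^n)}\big)=T_*+\Lambda_*t_j^n+(1-\Lambda_*)u_j^n+O(w^2).
$$

Let $t^{end}=\sup_kt_k^n$ and $t^{next}=\inf_kt_k^{n+1}$, with $k$ ranging over $Y_0$. Lemma 2.1 gives $t^{end}<t^{next}$. Between these times, $\hat g_j$ equals the conductance driving $\vartheta_j$. On $[t_j^n,t^{end}]$ the two conductances differ by $O(1)$, but this interval has length $O(w)$ and $h(\vartheta_j)=O(w)$ on it. Thus (6.3) gives

$$
\theta_j-\vartheta_j=O(w^2)\qquad\text{up to time }\min(t^{next},t^{end}+2T_*).
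$$

By transversality, $t^{next}=\inf_k\hat t_k+O(w^2)$. In particular, $t^{next}$ is within $O(w)$ of every $\hat t_j$. The interval $[t^{next},\hat t_j+w]$ again has length $O(w)$, and $h(\vartheta_j)=O(w)$ on it. The estimate $\theta_j-\vartheta_j=O(w^2)$ therefore extends to time $\hat t_j+w$. Hence $t_j^{n+1}=\hat t_j+O(w^2)$, which is the first line of (6.5).

Since $\mu=(1-q)a_*$, Eq. (6.4) can be written as

$$
e^{\sigma u_j^{n+1}}=q\,e^{\sigma(u_j^n+T_*)}+(1-q)\int e^{\sigma t_k^{n+1}}dm_j(k).
$$

The exponents on the right differ from one another by $O(w)$, and Taylor expansion gives the second line of (6.5). The same comparison, started at $t_0$ from (6.1), gives $\Delta_1=O(\varepsilon_1)$.

*Step 4: all cycles.* After subtracting $nT_*$ from the variables of the $n$-th cycle, the linear part of (6.5) is

$$
t_j'=\Lambda_*t_j+(1-\Lambda_*)u_j,\qquad u_j'=qu_j+(1-q)\int t_k'\,dm_j(k).
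$$

It is an averaging operator because $0<\Lambda_*<1$. The same structure appears in the local stability theory of delayed inhibitory pulses [16].

After two iterations, each of $t_j''$ and $u_j''$ is a convex combination of $\int t_k'\,dm_j(k)$ and numbers in the interval spanned by the original variables. The weight of this integral is at least $c_*=(1-q)\min(q,1-\Lambda_*)$. By Step 2, its values for different $j$ differ by at most $1-p/2$ times the original diameter. Hence

$$
\Delta_{n+1}\le\Delta_n+C(\Delta_n^2+\varepsilon_1),\qquad
\Delta_{n+2}\le\Big(1-\frac{c_*p}2\Big)\Delta_n+C(\Delta_n^2+\varepsilon_1).
$$

For small $\varepsilon_1$, induction gives $\Delta_n\le C\varepsilon_1$ for all $n$. Then (6.5) gives $t_j^{n+1}-t_j^n=T_*+O(\varepsilon_1)$. Taking $t_n=t^n_j$ for one fixed $j\in Y_0$, and choosing $\varepsilon_1$ small in terms of $\varepsilon$, completes the proof. ∎

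## 7. Discussion

The inequality between $1/\tau$ and $-c_2g_L$ appeared in [10] as a sufficient condition for a pair of unstable eigenvalues. Theorem 5.3 shows that, for identical neurons with a common conductance, it is the exact condition for the rhythm to emerge from almost every state at every coupling strength. For current-based inhibition, the conclusion holds for every $\tau>0$.

The results also clarify the transition at $\mu=0$ described in Section 4 of [10]. If $\nu$ is uniform, the measures $(M_\zeta)_*\nu$ form the Ott–Antonsen family. Theorem 5.2 then shows that, under (A2), the modulus of the order parameter tends to one for almost every initial point of the reduced three-dimensional system. Thus the eigenvalue crossing does not create a small attracting cycle. The attracting oscillation is fully synchronous as soon as $\mu>0$.

The use of volume expansion to exclude non-synchronous behavior goes back to Mirollo and Strogatz [14]. A decaying conductance adds a contracting direction, and expansion in the remaining directions would not alone prevent the dynamics from folding onto a chaotic attractor. The competitive form (3.2) excludes this folding, and identity (4.4) supplies the expansion. The property $h(\pi)=0$ also matters: for leaky integrate-and-fire neurons, inhibition with zero rise time can make synchrony unstable [6].

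The proofs rely on a single exponential synaptic kernel, so rise times and transmission delays are not covered. Theorem 6.1 requires a fixed $p>0$ and gives a permanent approximate rhythm, without asserting exact periodicity. Its admissible heterogeneity depends on $\mu$. It is therefore compatible with the loss of the oscillation at large $\mu$ that was found in [10] for a fixed Lorentzian distribution.

## References

[1] D. Aeyels, L. Wylleman, Synchronizing pulse-coupled oscillators by constraining the phase response curve, arXiv:1409.3515.

[2] M. Bartos, I. Vida, P. Jonas, Synaptic mechanisms of synchronized gamma oscillations in inhibitory interneuron networks, Nat. Rev. Neurosci. 8 (2007), 45–56.

[3] C. Börgers, N. Kopell, Synchronization in networks of excitatory and inhibitory neurons with sparse, random connectivity, Neural Comput. 15 (2003), 509–538.

[4] C. C. Canavier, R. A. Tikidji-Hamburyan, Globally attracting synchrony in a network of oscillators with all-to-all inhibitory pulse coupling, Phys. Rev. E 95 (2017), 032215.

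[5] B. Chen, J. R. Engelbrecht, R. Mirollo, Hyperbolic geometry of Kuramoto oscillator networks, J. Phys. A 50 (2017), 355101.

[6] C. C. Chow, Phase-locking in weakly heterogeneous neuronal networks, Physica D 118 (1998), 343–370.

[7] F. Devalle, A. Roxin, E. Montbrió, Firing rate equations require a spike synchrony mechanism to correctly describe fast oscillations in inhibitory networks, PLoS Comput. Biol. 13 (2017), e1005881.

[8] W. Gerstner, J. L. van Hemmen, J. D. Cowan, What matters in neuronal locking?, Neural Comput. 8 (1996), 1653–1676.

[9] M. W. Hirsch, Systems of differential equations which are competitive or cooperative. I: Limit sets, SIAM J. Math. Anal. 13 (1982), 167–179.

[10] K. Kotani, A. Akao, H. Chiba, Bifurcation of the neuronal population dynamics of the modified theta model: transition to macroscopic gamma oscillation, arXiv:2010.15334.

[11] K. Kotani, I. Yamaguchi, L. Yoshida, Y. Jimbo, G. B. Ermentrout, Population dynamics of the modified theta model: macroscopic phase reduction and bifurcation analysis link microscopic neuronal interactions to macroscopic gamma oscillation, J. R. Soc. Interface 11 (2014), 20140058.

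[12] C. R. Laing, The dynamics of networks of identical theta neurons, J. Math. Neurosci. 8 (2018), 4.

[13] S. A. Marvel, R. E. Mirollo, S. H. Strogatz, Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action, Chaos 19 (2009), 043104.

[14] R. E. Mirollo, S. H. Strogatz, Synchronization of pulse-coupled biological oscillators, SIAM J. Appl. Math. 50 (1990), 1645–1662.

[15] B. Pietras, R. Cestnik, A. Pikovsky, Exact finite-dimensional description for networks of globally coupled spiking neurons, arXiv:2209.00922.

[16] M. Timme, F. Wolf, The simplest problem in the collective dynamics of neural networks: is synchrony stable?, Nonlinearity 21 (2008), 1579–1599.

[17] C. van Vreeswijk, L. F. Abbott, G. B. Ermentrout, When inhibition not excitation synchronizes neural firing, J. Comput. Neurosci. 1 (1994), 313–321.

[18] X.-J. Wang, G. Buzsáki, Gamma oscillation by synaptic inhibition in a hippocampal interneuronal network model, J. Neurosci. 16 (1996), 6402–6413.

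[19] S. Watanabe, S. H. Strogatz, Constants of motion for superconducting Josephson arrays, Physica D 74 (1994), 197–253.

[20] J. A. White, C. C. Chow, J. Ritt, C. Soto-Treviño, N. Kopell, Synchronization and oscillatory dynamics in heterogeneous, mutually inhibited neurons, J. Comput. Neurosci. 5 (1998), 5–16.
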